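# How the Arithmetic of the Pooling Factor Impacts Metric Learning for Instance Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-Net with $l$ pooling layers and integer pooling factor $f$ can distinguish exactly $f^{dl}$ same-looking objects in $d$-dimensional images. Max pooling is also defined for non-integer factors, and we ask what replaces $f^{dl}$ in that case. We show that the answer depends on the arithmetic of $f$. If $f$ is algebraic, with minimal polynomial $P$ and further conjugates $f_2,\dots,f_n$, the capacity is $\Gamma(f)^{dl+o(l)}$, where

$$\Gamma(f)=|P(0)|\prod_{i=2}^n\max\big(f,\,1/|f_i|\big).$$

For small objects and sufficiently wide convolutions, the Mahler measure of $f$ takes the place of $\Gamma(f)$. If $f$ is transcendental, the capacity is $f^{dl^2/2+O(l)}$, which exceeds every polynomial in the size of the receptive field. The rate $f^{dl}$ survives only for integers and quadratic units such as the golden ratio. At equal total downsampling, pooling by $\sqrt2$ instead of $2$ cubes the capacity, up to logarithmic factors. We also derive the consequences for periodic images, tile-and-stitch inference and location awareness.

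## 1. Introduction

Metric learning segments instances by clustering pixel embeddings [4]. A shift equivariant network gives equal embeddings to same-looking objects [5]. Rumberger et al. [1] showed that pooling lets a U-Net [3] escape this limitation to a precise extent. The network is equivariant to shifts by $f^l$ and can distinguish $f^{dl}$ same-looking objects. It merges objects whose spacing is a multiple of $f^l$, and tiles of such sizes can be stitched without seams. Related work studies the position information that comes from padding [6], or aims to remove the dependence on the pooling grid [7, 8, 9].

The analysis of [1] needs $f$ to be an integer. Graham's fractional max pooling [2] allows other factors, and his experiments use $\sqrt2$ and $\sqrt[3]2$. For integer $f$, the single number $f^l$ is the total downsampling, the period of the network, and its number of output functions per axis. For irrational $f$ there is no period. To our knowledge, it has not been asked how many same-looking objects such a network can distinguish.

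We answer this question for all real $f>1$. Our lower bounds need only one channel per layer, and our upper bounds hold for any number of channels. For algebraic $f$, the capacity is essentially attained within a window in which *every* position receives its own embedding.

The closest mathematical work concerns words defined by nested floor functions. Adamczewski and Konieczny [10] prove that each such word has polynomial complexity, with an exponent that depends on the word. Exponents are also known for fixed cut-and-project schemes [11], and iterated Beatty sequences have been studied for quadratic slopes [12]. These complexity bounds fix the scheme and enlarge the window. In a U-Net the nesting depth grows together with the window, and the dependence on depth is what we need.

We borrow three ideas: counting patterns by hyperplane arrangements, as in the cut-and-project literature; Pisot's argument that nearly geometric integer sequences obey a recurrence [13]; and Ruzsa's covering argument [14]. The appearance of the Mahler measure parallels its role as the entropy of a solenoid automorphism [15].

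## 2. Analysis of Output Functions under Fractional Pooling

We first define the networks. We then determine what they can see of their own pooling cells, and count the possibilities.

Fix a real $f>1$, put $g=1/f$, and fix arbitrary real offsets $\beta_1,\dots,\beta_l$. Pixel $j$ at level $k-1$ has the *parent*

$$\pi_k(j)=\lfloor gj+\beta_k\rfloor$$

at level $k$. The *cells* $\pi_k^{-1}(i)$ are intervals of length $\lfloor f\rfloor$ or $\lceil f\rceil$. They are the disjoint pseudorandom pooling regions of [2], held fixed. In $d$ dimensions, $\pi_k$ acts on each coordinate.

Pooling takes the maximum over each cell. *Fixed upsampling* copies the value of the parent. *Learnt upsampling* applies to that value a matrix that depends on the pixel's position within its cell.

The U-Net has encoder blocks $\mathrm{Enc}_0,\dots,\mathrm{Enc}_l$, separated by pooling, and decoder blocks $\mathrm{Dec}_{l-1},\dots,\mathrm{Dec}_0$. Block $\mathrm{Dec}_k$ receives the output of $\mathrm{Enc}_k$ and the upsampled output of level $k+1$. Each block is a stack of conv+ReLU layers with centered kernels whose radii sum to $r\ge1$. The original U-Net has $r=2$. We assume $f\le 2r+1$, so that a block spans a cell. Channel numbers are arbitrary. We work on $\mathbb Z^d$; valid convolutions compute restrictions of these maps.

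As in [1], a *U-Net instance* is a choice of weights, $u_{\mathbf x}$ is its output function at $\mathbf x$, and $T_{\mathbf x}$ is the shift by $\mathbf x$. The functions $u_{\mathbf x},u_{\mathbf x'}$ are *relative-equal* if $u_{\mathbf x}(T_{\mathbf x}J)=u_{\mathbf x'}(T_{\mathbf x'}J)$ for all images $J$, and *relative-distinct* otherwise.

**Definition 1 (Capacity and Separation Distance).** Let $1\le s\le f^l$. An *object of radius $s$* is an image $J$ that vanishes outside $[-s,s]^d$. The *embedding* of its copy at $\mathbf x$ is $u_{\mathbf x}(T_{\mathbf x}J)$. Maximizing over U-Net instances and objects, we define:

- $N(l,s)$, the largest number of distinct embeddings;
- $D(l,s)$, the largest integer $\Delta$ such that all $\mathbf x\ne\mathbf x'$ with $\|\mathbf x-\mathbf x'\|_\infty<\Delta$ have distinct embeddings;
- $F_l$, the largest number of relative-distinct output functions.

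Clearly $D(l,s)^d\le N(l,s)\le F_l$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $f,r,d$ and $\varepsilon$. We write

$$\sigma_k=\max(1,\,sg^k)$$

for the scale of the object at level $k$.

**Definition 2 (Phases and Words).** For $x\in\mathbb Z$, put $x_0=x$ and $x_k=\pi_k(x_{k-1})$. The *phases* of $x$ are

$$\theta_k(x)=gx_{k-1}+\beta_k-x_k\in[0,1).$$

The *word* of radius $\rho$ of a real number $\theta$ is $W_\rho(\theta)=(\lfloor\theta+gj\rfloor)_{|j|\le\rho}$.

We have

$$\pi_k(x_{k-1}+j)-x_k=\lfloor gj+\theta_k(x)\rfloor. \tag{1}$$

So the embedding at $\mathbf x$ is the output at the origin, on input $J$, of a *recentered* network. Its offsets on each axis are the phases of the corresponding coordinate of $\mathbf x$.

### 2.1 What a U-Net sees of its cells

**Lemma 1 (Words Determine Embeddings).** *There is a constant $A$ such that, for any fixed U-Net instance and object $J$ of radius $s$, the embedding at $\mathbf x$ is determined by the words $W_{A\sigma_k}(\theta_k)$, $1\le k\le l$, of the coordinates of $\mathbf x$. For $s=f^l$ this holds for every image $J$.*

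**Proof.** In the recentered network, a pixel within distance $\rho$ of the origin has its parent within $g\rho+1$ and its children within $f(\rho+1)$. Put $\rho_*=(r+1)/(1-g)$, so that $g\rho_*+1+r=\rho_*$. The output at the origin needs the input of each decoder block only within radius $\rho_*$. Upsampling there is determined by words of radius $\rho_*+\lceil f\rceil$.

On the zero image, each encoder map is a constant that does not depend on the cells. On $J$, the output of $\mathrm{Enc}_{k-1}$ differs from that constant only within radius $sg^{k-1}+\rho_*$. Pooling this map therefore requires only the word of $\theta_k$ of radius $sg^{k-1}+\rho_*+\lceil f\rceil\lesssim\sigma_k$.

For an arbitrary image, the output of $\mathrm{Enc}_k$ is needed only within radius $\rho_k$, where $\rho_l=\rho_*$ and $\rho_{k-1}=f(\rho_k+r+1)$. Thus $\rho_k\lesssim f^{l-k}$, and $f^{l-k}=\sigma_k$ when $s=f^l$. ∎

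In particular, the receptive field has radius $O(f^l)$. The next lemma is a converse to Lemma 1. Put $\kappa=\frac12\min(g,1-g)$.

**Definition 3 (Collision).** Integers $x,x'$ with phases $\theta_k,\theta'_k$ *collide* if, for all $1\le k\le l$,

- (a) $W_r(\theta_k)=W_r(\theta'_k)$, and
- (b) $\lceil f(j-\theta_k)\rceil=\lceil f(j-\theta'_k)\rceil$ for all integers $1\le j\le\kappa sg^k$.

Collision is an equivalence relation.

**Lemma 2 (Embeddings Determine Collision Classes).** *Every U-Net has an instance and an object of radius $s$ such that $\mathbf x,\mathbf x'$ receive equal embeddings only if their coordinates collide on every axis.*

**Proof.** Use one channel per feature map, zero biases and fixed upsampling.

*Step 1: making the network linear.* Call $h:\mathbb Z^d\to[0,\infty)$ *$\lambda$-peaked* if $h(\mathbf y')\le\lambda h(\mathbf y)$ whenever $\mathbf y'$ arises from $\mathbf y$ by moving one coordinate one step away from $0$.

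The convolution of two finitely supported $\lambda$-peaked functions $\varphi,h$ is $2\lambda$-peaked. To see this, let $y_1\ge0$, let $\mathbf e$ be the first unit vector, and consider $\sum_{\mathbf t}\varphi(\mathbf t)h(\mathbf y+\mathbf e-\mathbf t)$. For $t_1\le y_1$, use $h(\mathbf y+\mathbf e-\mathbf t)\le\lambda h(\mathbf y-\mathbf t)$. For $t_1>y_1$, use $\varphi(\mathbf t)\le\lambda\varphi(\mathbf t-\mathbf e)$. Each of the two parts is at most $\lambda(\varphi*h)(\mathbf y)$. The other directions are symmetric.

Let $c_k(i)$ be the point of the $i$-th recentered cell that is closest to $0$. The map $c_k$ fixes $0$ and is strictly increasing, with steps of at most $\lceil f\rceil$. It satisfies

$$c_k(i)=\lceil f(i-\theta_k)\rceil\quad(i\ge1),\qquad f(|i|-1)<|c_k(i)|<f|i|+1. \tag{2}$$

If $h$ is $\lambda$-peaked with $\lambda\le1$, pooling turns it into $h\circ c_k$, with $c_k$ acting on each axis. This map is again $\lambda$-peaked.

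Let $\nu$ be the number of encoder convolutions. Take the kernel entries in use, and the values of $J$ on $[-s,s]^d$, to be positive, with $J$ and all encoder kernels $2^{-\nu}$-peaked. These conditions hold on a nonempty open parameter set $\Omega$ that does not depend on the phases. On $\Omega$, every ReLU acts as the identity and every pooling is composition with $c_k$.

*Step 2: choosing generic parameters.* A *route* consists of a level at which to cross from the decoder to the encoder, together with one kernel entry in each convolution on the way from the output to the input. Start at the origin, add the offsets of the chosen entries, apply the parent map at each upsampling, and apply $c_k$ at each pooling. This leads to an input pixel $\mathbf y_\theta(\text{route})$. On $\Omega$, the embedding is the polynomial

$$\Phi_\theta=\sum_{\text{routes}}(\text{product of the chosen entries})\cdot J(\mathbf y_\theta(\text{route})).$$

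Only finitely many polynomials arise as the phases vary. Choose a point of $\Omega$ at which they all take different values. Equal embeddings then imply $\Phi_\theta=\Phi_{\theta'}$. Different routes have different monomials in the kernel entries, so we obtain:

(∗) A route that ends in $[-s,s]^d$ under $\theta$ or $\theta'$ ends at the same pixel under both.

From now on we use offsets along a single axis. Each block can contribute any total offset in $[-r,r]$. Put $C_k=c_1\circ\dots\circ c_k$ and $C_0=\mathrm{id}$, and let primes refer to $\theta'$.

*Step 3: condition (a).* For $|j|\le r$, put $i=\lfloor gj+\theta_k\rfloor\in[-r,r]$. Cross at level $k$, with offset $j$ in $\mathrm{Dec}_{k-1}$, offset $-i$ in $\mathrm{Enc}_k$, and offset $0$ elsewhere. Under $\theta$ this route ends at $0$. Under $\theta'$ it ends at $C'_k(\lfloor gj+\theta'_k\rfloor-i)$. By (∗) and the injectivity of $C'_k$, we get $\lfloor gj+\theta'_k\rfloor=i$.

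*Step 4: condition (b).* Consider routes that cross at level $l$ and have zero decoder offsets. Let $V_k$ be the set of positions they reach at the input of $\mathrm{Enc}_k$. Then $V_l=[-r,r]$ and $V_{k-1}=c_k(V_k)+[-r,r]$. These sets are integer intervals, because $\lceil f\rceil\le2r+1$.

Let $\tau_k$ be the largest integer with $[-\tau_k,\tau_k]\subseteq V_k$. We have $\tau_l\ge1$ and $\tau_{l-1}\ge2$, and (2) gives $\tau_{k-1}-1\ge f(\tau_k-1)$. Hence

$$\tau_k\ge f^{l-1-k}\ge n_k:=2\kappa sg^k.$$

For $1\le j\le n_k$, (2) also gives

$$C_k(j)<f^k\Big(j+\frac1{f-1}\Big)\le\frac{f^kj}{1-g}\le s.$$

The routes that also have zero offsets in $\mathrm{Enc}_0,\dots,\mathrm{Enc}_{k-1}$ end exactly in $C_k(V_k)$. By (∗), $C_k(V_k)\cap[1,s]=C'_k(V'_k)\cap[1,s]$. Comparing $j$-th smallest elements shows that $C_k(j)=C'_k(j)$ for $1\le j\le n_k$.

If $1\le j\le n_k/2$, then $c_k(j)\le2fj\le n_{k-1}$. Therefore

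$$C'_{k-1}(c_k(j))=C_{k-1}(c_k(j))=C_k(j)=C'_k(j)=C'_{k-1}(c'_k(j)).$$

So $c_k(j)=c'_k(j)$, which is (b). ∎

We use Roth's theorem [16]: if $\xi$ is a real algebraic irrational and $\varepsilon>0$, there is $c>0$ with $\operatorname{dist}(q\xi,\mathbb Z)\ge cq^{-1-\varepsilon}$ for all integers $q\ge1$. By the Borel–Cantelli lemma, the same holds for almost every real $\xi$. For quadratic $\xi$ it holds with $\varepsilon=0$.

**Lemma 3 (Resolution of Words).** *Let $0<\varepsilon<1$. The following hold for all algebraic $f$ and for almost all real $f$.*

1. *If $x,x'$ collide, then $|\theta_k(x)-\theta_k(x')|\lesssim\sigma_k^{-1+\varepsilon}$.*
2. *For $\rho\ge1$, the map $W_\rho$ has $\lesssim1+\delta\rho^{1+\varepsilon}$ jumps in any interval of length $\delta$.*

*For rational or quadratic $f$, one may take $\varepsilon=0$.*

**Proof.** The jumps of $W_\rho$ lie in $\mathbb Z+\{gj:|j|\le\rho\}$. Distinct points of this set are $\gtrsim\rho^{-1-\varepsilon}$ apart, which proves the second claim.

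For the first claim we may assume that $\sigma_k$ is large and that $\theta_k\le\theta'_k$. Put $\rho=\lfloor\kappa\sigma_k\rfloor$. By (b), the interval $(f\theta_k,f\theta'_k]$ avoids $X=\mathbb Z+\{fj:1\le j\le\rho\}$.

Let $f$ be irrational. Dirichlet's theorem gives a reduced fraction $i/q$ with $q\le\rho$ and $|qf-i|<1/\rho$. Every multiple of $1/q$ is then within $1/\rho$ of $X$, so the gaps of $X$ are at most $3/q$. The bound on $\operatorname{dist}(qf,\mathbb Z)$ gives $q\gtrsim\rho^{1-\varepsilon}$.

Let $f=a/b$ in lowest terms. For $\rho\ge b$ we have $X=\frac1b\mathbb Z$. Since $f(\theta'_k-\theta_k)\in\frac1b\mathbb Z$, the interval must be empty. ∎

### 2.2 Algebraic pooling factors

Let $P\in\mathbb Z[z]$ be the primitive minimal polynomial of $f$, with leading coefficient $a_n>0$ and roots $f_1=f,f_2,\dots,f_n$. Put $a=|P(0)|$ and

$$G(l,s)=a^l\prod_{i=2}^n\max\big(s,\,|f_i|^{-l}\big).$$

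Then $G(l,f^l)=\Gamma(f)^l$. Since $a=a_n\prod_i|f_i|$, we also have $G(l,1)=M(f)^l$, where $M(f)=a_n\prod_i\max(1,|f_i|)$ is the Mahler measure.

Write $P^*(z)=z^nP(1/z)=(z-g)Q(z)$. For a polynomial $R$, we denote its coefficients by $R_j$ and put $\|R\|_1=\sum_j|R_j|$. We call the blocks *wide* if all gaps of $\mathbb Z+\{gj:|j|\le r\}$ are at most $1/\|Q\|_1$. This holds once $r$ exceeds a constant depending on $f$.

**Theorem 1 (Capacity for Algebraic Factors).** *Let $f$ be algebraic of degree $n$, and let $\varepsilon>0$.*

*(I) If $s=f^l$, or if the blocks are wide, then $D(l,s)\gtrsim s^{-\varepsilon}G(l,s)$.*

*(II) In all cases, $N(l,s)^{1/d}\lesssim l^{n-1}s^{\varepsilon}G(l,s)$. For $s=f^l$ the same bound holds for $F_l^{1/d}$.*

*In particular, $N(l,f^l)$ and $F_l$ both equal $\Gamma(f)^{dl+o(l)}$. For $n\le2$ one may take $\varepsilon=0$.*

**Proof.** Let $K=\mathbb Q(f)$ and $g_i=1/f_i$. Write $\alpha_i$ for the image of $\alpha\in K$ under $f\mapsto f_i$. Factor $(g)=\mathfrak a\mathfrak b^{-1}$ into coprime integral ideals. By Gauss's lemma, the norm of $\mathfrak b$ is the absolute value of the leading coefficient of $P^*$, namely $a$. It suffices to treat small $\varepsilon$ and to prove the bounds with $(n-1)\varepsilon$ in place of $\varepsilon$.

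**Part I.** By Lemma 2, it suffices to bound $|x-x'|$ from below for colliding $x\ne x'$. We may assume that $l$ is large. Put

$$m_k=x_k-x'_k,\qquad e_k=\theta_k(x)-\theta_k(x')=gm_{k-1}-m_k.$$

Then

$$\sum_{j=0}^nP^*_j\,m_{k+j}=-\sum_{j=0}^{n-1}Q_j\,e_{k+j+1}. \tag{3}$$

There is $L=l-O(1)$ such that $|e_k|<1/\|Q\|_1$ for all $k\le L$. For wide blocks, (a) places both phases in the same half-open gap, and $L=l$ works. For $s=f^l$, this follows from Lemma 3.

The left side of (3) is an integer, so it vanishes for $0\le k\le L-n$. The trace form is nondegenerate, so some $\alpha\in K$ satisfies $m_k=\operatorname{Tr}(\alpha g^k)$ for $k<n$. The recurrence extends this to all $k\le L$. Since $m_0\ne0$, we have $\alpha\ne0$.

The group $\{\xi\in K:\operatorname{Tr}(\xi g^j)\in\mathbb Z\text{ for }0\le j<n\}$ is finitely generated. Hence a fixed positive integer $\mu$ multiplies it into the ring of integers. This group contains $\alpha$ and $\alpha g^{L'}$, where $L'=L-n+1$. Therefore $\mathfrak b^{L'}$ divides $(\mu\alpha)$, and taking norms gives

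$$\prod_{i=1}^n|\alpha_i|\gtrsim a^l. \tag{4}$$

For $0\le k<L$ we have $e_{k+1}=\sum_{i\ge2}\alpha_i(g-g_i)g_i^k$. Inverting a Vandermonde matrix gives

$$|\alpha_ig_i^k|\lesssim\max_{1\le j\le n-1}|e_{k+j}|\qquad(i\ge2,\ 0\le k\le L').$$

At $k=0$, Lemma 3 yields $|\alpha_i|\lesssim s^{-1+\varepsilon}$. At $k=L'$, we get $|\alpha_i|\lesssim|f_i|^l$. Together with (4), these bounds give

$$|\alpha_1|\gtrsim s^{-(n-1)\varepsilon}G(l,s).$$

The right side tends to infinity with $l$, uniformly in $s$, because $G(l,s)\ge M(f)^l\ge f^l\ge s$. Finally, $x-x'=\operatorname{Tr}\alpha=\alpha_1+O(1)$, which proves (I).

**Part II** is proved in Suppl. Sec. 1. ∎

### 2.3 Transcendental pooling factors

**Theorem 2 (Capacity for Transcendental Factors).**

*(I) For every transcendental $f$,*

$$\log N(l,s)=\frac{d(\log s)^2}{2\log f}+O(l),\qquad F_l=f^{dl^2/2+O(l)}.$$

*(II) For almost every $f$, $\log D(l,f^l)=\Theta(l^2)$ as $l\to\infty$.*

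**Proof. Part I.** The map $W_\rho$ takes at most $2\rho+2$ values on $[0,1)$. By Lemma 1, $N(l,s)^{1/d}\le\prod_k(2A\sigma_k+2)$. For $s=f^l$, the same product bounds $F_l^{1/d}$.

We next show that the phase vectors are dense. Given $t\in(0,1)^l$, put $\xi_0=0$ and $\xi_k=g\xi_{k-1}+t_k-\beta_k$. The numbers $1,g,\dots,g^l$ are linearly independent over $\mathbb Q$. Kronecker's theorem therefore gives integers $y_0=x,y_1,\dots,y_l$ with each $g^kx-y_k$ arbitrarily close to $\xi_k$. Then $gy_{k-1}+\beta_k-y_k$ is close to $t_k$, and so lies in $(0,1)$. By induction, $y_k=x_k$ and $\theta_k(x)$ is close to $t_k$.

Each monotone function $\theta\mapsto\lceil f(j-\theta)\rceil$ jumps somewhere in $(0,1)$. Different $j$ give different jump points, because $f$ is irrational. So the data in (b) at level $k$ take at least $\lfloor\kappa sg^k\rfloor+1\ge\kappa\sigma_k$ values on open intervals. By density, all combinations across levels occur. Lemma 2 gives $N(l,s)^{1/d}\ge\prod_k\kappa\sigma_k$.

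Both claims now follow from $\sum_{k=1}^l\log\sigma_k=(\log s)^2/(2\log f)+O(l)$.

**Part II** is proved in Suppl. Sec. 2. ∎

**Corollary 1 (When $f^{dl}$ Persists).** *We have $F_l=f^{dl+o(l)}$ exactly when $f$ is an integer or a quadratic unit. Otherwise $F_l/f^{dl}$ grows at least exponentially.*

**Proof.** Theorem 2 covers transcendental $f$. For algebraic $f$, we have $\Gamma(f)\ge M(f)\ge a_nf$ and $\Gamma(f)\ge af^{n-1}$. So $\Gamma(f)=f$ forces $a_n=1$, and either $n=1$, or $n=2$ and $a=1$. Conversely, integers have $\Gamma(f)=f$. So do quadratic units, for which $|f_2|=1/f$. ∎

## 3. Analysis of the Consequences for Instance Segmentation

### 3.1 Same-looking objects in periodic images

In [1], objects are same-looking if the image is invariant under the shift between their centers. At most $F_l$ such objects can receive distinct embeddings. Our lower bounds hold in this setting too.

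**Corollary 2 (Periodic Images).** *Under the hypotheses of Theorem 1(I), there is a periodic image in which a U-Net instance distinguishes $\gtrsim(s^{-\varepsilon}G(l,s))^d$ objects of radius $s$. For transcendental $f$, the count of Theorem 2(I) is attained at every integer spacing $p\ge Cf^l$, where $C$ is a constant.*

**Proof.** Repeat the object of Lemma 2 with spacing $p\ge Cf^l$. For large $C$, the receptive field at each center contains only its own copy. For transcendental $f$, the density argument applies unchanged to $x\in p\mathbb Z$.

For algebraic $f$, let $\Delta$ be the least distance between distinct colliding integers. The proof of Theorem 1(I) bounds $\Delta$ from below. It suffices to find $x^\circ$ and a large $p$ such that $x^\circ+jp$ collides with $x^\circ+j$ for all $0\le j<\Delta$.

If $f$ is rational, take $p\equiv1\pmod{a^l}$. The phases then agree exactly.

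If $f$ is irrational, then for each $k$ at most one integer $i$ has $gi+\beta_k\in\mathbb Z$. For large $x^\circ$, the phases of all the points $x^\circ+j$ therefore avoid $0$ and the jump points in (a) and (b). Dirichlet's simultaneous approximation theorem gives arbitrarily large $p$ with all $(p-1)g^k$ arbitrarily close to integers. By induction on $k$, the phases of $x^\circ+jp$ are then arbitrarily close to those of $x^\circ+j$, so the two points collide. ∎

For transcendental factors, no large spacing causes the collapse that occurs at multiples of $f^l$ for integer factors.

### 3.2 Seams in tile-and-stitch inference

**Corollary 3 (Exact Stitching).** *Suppose output tiles of edge length $w$ are each processed with the offsets $\beta_k$, in their own coordinates. Stitching reproduces whole-image inference for all U-Net instances if and only if $f=a/b$ is rational, in lowest terms, and $a^l$ divides $w$. For any $f$ and any tiling, stitching is exact if each tile instead uses the phases of its origin as offsets.*

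**Proof.** The last claim is (1). If all $wg^k$ are integers, then $\theta_k(x+w)=\theta_k(x)$, which proves sufficiency.

Conversely, exact stitching makes output functions at distance $w$ along an axis relative-equal. By Lemma 2, $W_1(\theta_k(x+w))=W_1(\theta_k(x))$ for all $x$ and $k$. Assume inductively that $w'=wg^{k-1}$ is an integer and that $(x+w)_{k-1}=x_{k-1}+w'$ for all $x$.

The map $x\mapsto x_{k-1}$ is onto, so the increments of $\pi_k$ are $w'$-periodic. Thus $\pi_k(j+w')-\pi_k(j)$ is a constant integer. It equals $gw'$, since $\pi_k(j)=gj+O(1)$. Hence $wg^k\in\mathbb Z$ for all $k\le l$, which is the stated condition. ∎

### 3.3 Location awareness without input

For integer $f$, learnt upsampling can assign unique IDs to the pixels of a window of edge length $f^l$, regardless of the input [1].

**Corollary 4 (Pixel IDs).** *Let $f$ be algebraic and the blocks wide. A U-Net with learnt upsampling can produce input-independent IDs that are unique within every window of a fixed edge length $\gtrsim M(f)^l$. No U-Net instance produces more than $O\big((l^{n-1}M(f)^l)^d\big)$ input-independent IDs.*

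**Proof.** For the upper bound, apply Theorem 1(II) with $s=1$ and $J=0$.

For the lower bound, make the bottleneck identically $1$ and switch off the skip connections, as in [1]. Choose generic positive decoder kernels and upsampling weights, as in Step 2 of Lemma 2. Consider the route with offset $j\in[-r,r]$ in $\mathrm{Dec}_{k-1}$ and offset $0$ elsewhere. Its monomial contains the upsampling weight indexed by the position of $j$ in its cell. These positions determine $W_r(\theta_k)$, so equal IDs imply (a). Condition (b) is empty for $s=1$, and the proof of Theorem 1(I) applies. ∎

## 4. Impact for Concrete Pooling Factors

To compare factors, fix the total downsampling $S=f^l$. The receptive field has radius $O(S)$ in each case. The table gives the capacity per axis, $N^{1/d}$. Entries for algebraic factors hold up to a factor $S^{o(1)}$.

| $f$ | Objects of radius $1$ | Objects of radius $S$ | Exact tile sizes with fixed offsets |
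|---|---|---|---|
| $2$ | $S$ | $S$ | multiples of $2^l$ |
| $3/2$ | $3^l\approx S^{2.71}$ | $3^l$ | multiples of $3^l$ |
| $(1+\sqrt5)/2$ | $S$ | $S$ | none |
| $\sqrt2$ | $S^2$ | $S^3$ | none |
| $\sqrt[3]2$ | $S^3$ | $S^5$ | none |
| $\pi/2$ | $S^{O(1)}$ | $S^{\frac12\log_fS+O(1)}$ | none |

The standard block with $r=2$ is wide for all five algebraic factors. For example, for $f=2^{1/n}$ with $n\in\{2,3\}$, the largest gap is $1-g$, and $(1-g)\|Q\|_1=2(1-g^n)=1$.

For $f=\sqrt2$ we may take $\varepsilon=0$, and Theorem 1 reads

$$S^3\lesssim D(l,S)\le F_l^{1/d}\lesssim S^3\log S.$$

So a single-channel network can distinguish any two isolated copies of a suitable object at distances up to order $S^3$. With $f=2$, copies at offset $S$ along an axis receive equal embeddings for all weights.

## 5. Discussion and Conclusion

The count $f^{dl}$ of Rumberger et al. is the integer case of an arithmetic law. Away from the integers, the quantities that $f^l$ describes come apart. The receptive field depends on the size of $f$, location awareness on its Mahler measure, and the capacity for large objects on $\Gamma(f)$. A period exists only for rational $f$. Object size, which plays no role in the integer count, can change the exponent.

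The extra capacity has a cost for stitching. With an irrational factor, no tile size is exact for all weights, and the phases have to be passed to each tile.

Like the corresponding bound in [1], our results concern embeddings of object centers. They do not show that training finds suitable weights, or that the embeddings are robust to noise or constant on each object. Two questions remain open: the exact rate for small objects when the blocks are not wide, and the constant in Theorem 2(II).

# Supplementary Material

## 1. Proof of Theorem 1, Part II

Write $G=G(l,s)$. By Lemma 1, it suffices to count the tuples $(W_{A\sigma_k}(\theta_k(x)))_{k\le l}$ for $x\in\mathbb Z$. We cover $\mathbb Z$ by $O(G)$ translates of a set of approximate periods, and then count the tuples on each translate.

Fix a small constant $0<\eta<1/(2n)$. For $t=1,2$, put

$$\mathcal B_t=\Big\{\alpha\in\mathfrak b^l:\ |\alpha_i|\le\frac{t\eta}{\max(s,|f_i|^{-l})}\ \text{ for all }i\ge2\Big\}.$$

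**Covering.** The trace is injective on $\mathcal B_1$. Indeed, a difference $\gamma\in\mathcal B_2$ with trace zero has $|\gamma_1|\le2(n-1)\eta$. All conjugates of the algebraic integer $\gamma$ then have modulus below $1$, so $\gamma=0$.

Van der Corput's theorem [17] states that a symmetric convex body of volume $V$ in $\mathbb R^n$ contains at least $V/(2^n\det\Lambda)$ points of any full-rank lattice $\Lambda$. Under the Minkowski embedding, $\mathfrak b^l$ is a lattice whose determinant is a constant times $a^l$. So $\mathcal B_1$ contains $\gtrsim T/G$ elements with $|\alpha_1|\le T$. Their traces are distinct integers in $[-T-1,T+1]$. Hence $\operatorname{Tr}\mathcal B_1$ has lower density $\gtrsim1/G$.

Take a maximal family of pairwise disjoint integer translates $x'+\operatorname{Tr}\mathcal B_1$. It has $O(G)$ members. By maximality, every integer lies in

$$x'+\operatorname{Tr}\mathcal B_1-\operatorname{Tr}\mathcal B_1\subseteq x'+\operatorname{Tr}\mathcal B_2$$

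for one of these $x'$.

**Counting on one translate.** Fix $x'$, and let $x=x'+\operatorname{Tr}\alpha$ with $\alpha\in\mathcal B_2$. The numbers $m_k=\operatorname{Tr}(\alpha g^k)$ are integers for $0\le k\le l$. Put

$$v_k=gm_{k-1}-m_k=\sum_{i\ge2}\alpha_i(g-g_i)g_i^{k-1}.$$

The vector $(v_1,\dots,v_l)$ lies in a fixed real subspace $\mathcal V$ of dimension at most $n-1$. Since $1\le s\le f^l$,

$$\max(s,|f_i|^{-l})\ge s^{1-k/l}|g_i|^k\ge\sigma_k|g_i|^k.$$

So $|v_k|\le1/\sigma_k$ if $\eta$ is small enough.

Put $h_k=x_k-x'_k-m_k\in\mathbb Z$. Then $h_0=0$ and

$$\theta_k(x)+h_k=\theta_k(x')+v_k+gh_{k-1}.$$

It follows that $|h_k|\le g|h_{k-1}|+2$, and hence $|h_k|\le H:=2/(1-g)$. Moreover, for every integer $j$,

$$\lfloor\theta_k(x)+gj\rfloor+h_k=\lfloor\theta_k(x')+v_k+g(h_{k-1}+j)\rfloor.$$

Taking $j=0$ shows inductively that the words $W_{A\sigma_k+H}(\theta_k(x')+v_k)$ determine all the $h_k$. Taking $|j|\le A\sigma_k$ then shows that they determine the tuple of $x$.

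By Lemma 3, the $k$-th of these words has $O(s^\varepsilon)$ jumps as $v_k$ ranges over $[-1/\sigma_k,1/\sigma_k]$. The tuple is therefore determined by the truth values of $O(ls^\varepsilon)$ affine inequalities on $\mathcal V$. An arrangement of $m\ge1$ hyperplanes in dimension at most $n-1$ has $O(m^{n-1})$ faces. So each translate contributes $O((ls^\varepsilon)^{n-1})$ tuples.

In total there are $O(l^{n-1}s^{(n-1)\varepsilon}G)$ tuples per axis. ∎

## 2. Proof of Theorem 2, Part II

The upper bound follows from $D^d\le N$ and Part I.

For the lower bound, define the *size* of a nonzero $R\in\mathbb Z[z]$ as $\deg R+\log\|R\|_1$. Size is subadditive under products. Nesterenko [18] proved that for almost every real $\xi$ there is a constant $C$ such that $|R(\xi)|\ge e^{-Cu^2}$ for all $u\ge1$ and all nonzero $R$ of size at most $u$. Fix $f$ such that this holds for $\xi=g$ and Lemma 3 applies. Almost every $f$ qualifies.

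**Polynomials with prescribed magnitude.** There are $2^{t^2}$ polynomials of degree below $t$ with coefficients in $\{0,\dots,2^t-1\}$. Their values at $g$ lie in $[0,2^t/(1-g)]$. For integers $t\ge t_0$, the pigeonhole principle gives a nonzero difference $R^{(t)}$, of size at most $3t$, with $|R^{(t)}(g)|\le e^{-t^2/2}$. By Nesterenko's bound, there is a constant $B\ge1$ with

$$t^2/2\le-\log|R^{(t)}(g)|\le Bt^2.$$

Put $T_0=Bt_0^2$. We claim that for each $T\ge T_0$ there is $R\in\mathbb Z[z]$ of size $O(\sqrt T)$ with

$$e^{-T}\le|R(g)|\le e^{T_0-T}. \tag{5}$$

Start with $R=1$. While the remainder $T'=T+\log|R(g)|$ exceeds $T_0$, multiply $R$ by $R^{(t)}$ with $t=\lfloor\sqrt{T'/B}\rfloor$. The new remainder lies in $[0,(1-\frac1{8B})T']$. The process therefore stops, and the sizes of the factors are dominated by a geometric series with sum $O(\sqrt T)$. This proves the claim.

**Colliding points are far apart.** Let $s=f^l$, let $x\ne x'$ collide, and put $m_k=x_k-x'_k$. Lemma 3 with $\varepsilon=\frac12$ gives $|gm_{k-1}-m_k|\lesssim f^{-l/4}$ for $k\le l/2$. Summing a geometric series, we obtain

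$$|m_k-g^km_0|\lesssim f^{-l/4}\qquad(k\le l/2).$$

Apply (5) with $T=T_0+\log(2|m_0|)$. Then $\frac12e^{-T_0}\le|m_0R(g)|\le\frac12$, so $m_0R(g)$ is at distance at least $\frac12e^{-T_0}$ from every integer.

If $\deg R\le l/2$, the integer $\sum_kR_km_k$ lies within $O(\|R\|_1f^{-l/4})$ of $m_0R(g)$. This forces $\|R\|_1\gtrsim f^{l/4}$. Otherwise $\deg R>l/2$. In both cases, $R$ has size $\gtrsim l$ for large $l$.

Since that size is $O(\sqrt T)$, we conclude that $\log|x-x'|\gtrsim l^2$. Lemma 2 now gives $\log D(l,f^l)\gtrsim l^2$. ∎
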